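\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\rr}{\mathbf r}
\newcommand{\vv}{\mathbf v}
\newcommand{\nn}{\mathbf n}
\newcommand{\pp}{\mathbf p}
\newcommand{\qq}{\mathbf q}
\newcommand{\ww}{\mathbf w}
\newcommand{\VV}{\mathbf V}
\newcommand{\Av}{\mathbf A}
\newcommand{\gv}{\mathbf g}
\newcommand{\al}{\bm\alpha}
\newcommand{\ir}{\mathbf i_r}
\newcommand{\dd}{\mathrm d}

\title{Singular Arcs of Fuel-Optimal Two-Body Transfers:\\ Exact Spatial Conditions and Universal Bounds on Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fuel-optimal transfers in an inverse-square field may contain singular arcs, on which the throttle is intermediate. Morelli, Giordano, Bonalli, and Topputo found a costate-free necessary condition for such arcs in the plane. This work studies, in three dimensions, the \emph{candidate arcs}: singular arcs that satisfy the Maximum Principle and Robbins' necessary condition. Every singular arc of an optimal transfer is a candidate. A costate-free condition is given that is necessary and sufficient for a candidate arc to pass through a state of nonzero angular momentum. The main result bounds the length of candidate arcs, measured in radians of local circular motion. One absolute constant, which is not computed, bounds this length for all engines and boundary conditions. As the ratio of thrust to gravity tends to zero, the best bound tends to exactly $\pi$ in space, to exactly $1/2$ in the plane, and to zero if the eccentricity stays away from zero. For free final time and any thrust level, a candidate arc lasts less than half the period of the circular orbit through its farthest point, and this is sharp among candidate arcs. Finally, for eccentricities in a compact subset of $(0,1)$, the singular fraction of a long transfer is bounded by a constant times a power of the thrust ratio.
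\end{abstract}

\section{Introduction}
\label{sec:intro}
Low-thrust transfers are usually computed under the assumption that the engine is either off or at full throttle. Pontryagin's Maximum Principle (PMP) does not guarantee this, because the switching function may vanish on a whole interval. To judge the assumption, one needs to know where such singular arcs can occur and how much of a transfer they can occupy.

The local theory is classical. Lawden \cite{lawden} found the planar free-time singular arcs. Robbins \cite{robbins} and Kopp and Moyer \cite{kopp} showed that they are not optimal, because optimal intermediate thrust cannot have an outward radial component. Marchal \cite{marchal} treated spatial arcs, Archenti and Vinh \cite{archenti} general central fields, and Azimov \cite{azimov} planar fixed-time spirals that pass Robbins' test. The arcs have order at least two, which leads to chattering at junctions \cite{zelikin}; see Chen, Caillau, and Chitour \cite{chen} for a modern account. The sufficient conditions of Agrachev, Beschastnyi, and Motta \cite{agrachev} concern $L^1$ singular arcs of order one, and so do not apply here.

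Morelli, Giordano, Bonalli, and Topputo \cite{morelli} asked why singular arcs are seldom observed. Their main theorem states that, in the plane, the eccentricity, the true anomaly, and the thrust angle must satisfy one of three algebraic equations. They count between six and ten thrust directions for each state, and leave the spatial problem open. Their condition is only necessary. It also concerns a single instant, so it does not limit how long an arc can last.

This work improves that theorem in three ways. First, the planar necessary condition is replaced by a spatial one that is also sufficient for the existence of a singular extremal satisfying Robbins' condition. The degenerate case of horizontal thrust is shown not to occur on such arcs. This step builds on the classical relations of \cite{robbins,marchal,chen}. Second, and mainly, these arcs are proved to have universally bounded length, and the best bound is found in the low-thrust limit and for free final time. To the author's knowledge, no such bounds were available. Third, the total share of singular arcs in a long transfer through noncircular ellipses is shown to vanish with the thrust.

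Section~\ref{sec:problem} states the problem. Section~\ref{sec:results} contains the theorems and their proofs. Section~\ref{sec:value} evaluates the singular control for moderate eccentricities, and Section~\ref{sec:concl} draws conclusions.

\section{Problem Statement}
\label{sec:problem}
Let $\rr\in\mathbb R^3\setminus\{\mathbf 0\}$, $\vv$, and $m>0$ be the position, velocity, and mass, and let $r=\|\rr\|$. The dynamics are
\begin{equation}
\dot\rr=\vv,\qquad \dot\vv=\gv(\rr)+a\nn,\qquad \dot m=-\frac{ma}{v_e},\qquad
\gv=-\frac{\mu\rr}{r^3},\qquad a=\frac{cT_{\max}}{m}.
\label{dyn}
\end{equation}
Here $v_e=I_{\rm sp}g_0$ is the exhaust speed. The measurable controls are the throttle $c\in[0,1]$ and the unit vector $\nn$. The initial state and the final position and velocity are prescribed, and $m(t_f)$ is maximized. The time $t_f$ may be fixed or free.

Put $G=\partial\gv/\partial\rr$. By the PMP there is a nonzero costate $(\pp_r,\pp_v,p_m)$ with
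\begin{equation}
\pp_r=-\dot\pp_v,\qquad \ddot\pp_v=G\pp_v,\qquad \dot p_m=cT_{\max}\|\pp_v\|/m^2 .
\label{costate}
\end{equation}
The thrust points along $\pp_v$, and $c$ maximizes the Hamiltonian
\[
\mathcal H=\pp_r\cdot\vv+\pp_v\cdot\gv+cT_{\max}S,\qquad S=\frac{\|\pp_v\|}{m}-\frac{p_m}{v_e}.
\]
The Hamiltonian is constant, and it is zero if $t_f$ is free. A \emph{singular arc} is the restriction of an extremal to an open interval on which $S=0$ and $0<c<1$ almost everywhere (a.e.).

\begin{lemma}\label{lem:primer}
On a singular arc $\|\pp_v\|$ is a nonzero constant. Normalizing it to one gives $\pp_v=\nn$ and
\begin{equation}
\ddot\rr=\gv+a\nn,\qquad \ddot\nn=G\nn,\qquad \|\nn\|=1 .
\label{sing}
\end{equation}
Conversely, a solution of \eqref{sing} with $0<a<T_{\max}/m$ is a singular arc of the transfer between its end points.
\end{lemma}
\begin{proof}
By \eqref{dyn} and \eqref{costate}, $\dd(mp_m)/\dd t=cT_{\max}S=0$. Hence $\|\pp_v\|=mp_m/v_e$ is constant. If it were zero, the whole costate would vanish. For the converse take $\pp_v=\nn$, $\pp_r=-\dot\nn$, and $p_m=v_e/m$.
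\end{proof}

Let $\beta\in[0,\pi]$ be the angle between $\nn$ and $\rr$. Apart from the PMP, only one consequence of optimality is used. It is the generalized Legendre--Clebsch condition \cite{kopp,krener}, which here takes the following form \cite{robbins}; see also \cite[Theorem~1 and Corollary~1]{chen}.

\medskip
\noindent\textbf{Robbins' condition.} \emph{On a singular arc of an optimal transfer, $\cos\beta\le0$.}
\medskip

A singular arc with $\cos\beta\le 0$ throughout is called a \emph{candidate arc}. It is \emph{planar} if $\rr$ and $\nn$ stay in a fixed plane through the origin. Define the thrust ratio $\kappa$, the orbital time $\tau$, and the \emph{length} of a time interval $I$ by
\[
\kappa=\frac{ar^2}{\mu},\qquad \dd\tau=\sqrt{\frac{\mu}{r^3}}\,\dd t,\qquad \ell(I)=\int_I\dd\tau .
\]
On a circular orbit, $\ell$ is the swept angle. Dots denote $\dd/\dd t$ and primes denote $\dd/\dd\tau$.

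\section{General Results}
\label{sec:results}

\subsection{Main Statements}
The following abbreviations are used throughout:
\[
\gamma=-\cos\beta,\qquad \sigma=\sin\beta,\qquad z=\gamma^2,\qquad W=1-3z,\qquad D=3-5z .
\]
Consider a state with nonzero angular momentum, eccentricity $e$, and true anomaly $\theta$. In its radial, transverse, and normal frame, write
\[
\nn=\cos\beta\,\ir+\sin\beta\,(\cos\chi\,\mathbf i_\theta+\sin\chi\,\mathbf i_h),
\]
and put
\begin{equation}
\rho=1+e\cos\theta,\qquad V_r=\frac{e\sin\theta}{\sqrt\rho},\qquad u=\sqrt\rho\cos\chi,\qquad j=\sqrt\rho\sin\chi .
\label{elements}
\end{equation}

\begin{theorem}\label{thm:point}
\begin{enumerate}
\item At every point of a candidate arc $\cos\beta<0$. The throttle agrees a.e.\ with an analytic function of time, with which it is identified.
\item A candidate arc passes through a state of nonzero angular momentum, with direction $(\beta,\chi)$ and throttle $c\in(0,1)$, if and only if $\pi/2<\beta<\pi$,
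\begin{equation}
\Psi(e,\theta,\beta,\chi)=\bigl(We\sin\theta+\rho\sin2\beta\cos\chi\bigr)^2-4\rho W\sin^22\beta\le0,
\label{Psi}
\end{equation}
and, for one of the two signs of $y$ below,
\begin{equation}
c=\frac{\mu m}{T_{\max}r^2}\,\frac{Q}{\gamma D}.
\label{throttle}
\end{equation}
Here $x=WV_r/(4\gamma\sigma)-u/2$, $y=\pm\sqrt{W-x^2}$, and
\begin{equation}
\begin{split}
Q={}&11z-1+4\sigma^2x^2+6x\bigl[(1-2z)u+3\gamma\sigma V_r\bigr]-4WV_r^2\\
&+16\gamma\sigma V_ru+(3-7z)u^2+(1-5z)j^2-6\gamma yj .
\end{split}
\label{Q0}
\end{equation}
\item On a planar candidate arc, at a state of nonzero angular momentum and with $\beta$ taken as a signed angle,
\begin{equation}
\sin2\beta\left(-1\pm2\sqrt{W/\rho}\right)-We\sin\theta/\rho=0 .
\label{planar}
\end{equation}
For each $(e,\theta)$ at most four thrust directions are possible.
\end{enumerate}
\end{theorem}

\begin{remark}
Equation \eqref{planar} consists of two of the three branches in \cite[Theorem~1]{morelli}. The branch in which the two square roots cancel is therefore not needed. Part 1 shows that the denominator $\gamma D$, whose zeros are discussed in \cite[Theorem~2]{morelli}, never vanishes on a singular arc of an optimal transfer.
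\end{remark}

For $0<\varepsilon\le\infty$, let $\Lambda(\varepsilon)$ be the supremum of the lengths of candidate arcs on which $\kappa\le\varepsilon$. The supremum runs over all boundary conditions and all $\mu$, $T_{\max}$, and $v_e$; hyperbolic and rectilinear osculating orbits are allowed. Let $\Lambda_{\rm pl}(\varepsilon)$ be the same supremum over planar arcs, and $\Lambda(\varepsilon;e_0)$ that over arcs on which $e\ge e_0$.

\begin{theorem}\label{thm:length}
\begin{enumerate}
\item $\Lambda(\infty)<\infty$. In particular, one absolute constant bounds the length of every singular arc of every optimal transfer.
\item For every $e_0>0$,
\[
\lim_{\varepsilon\to0}\Lambda(\varepsilon)=\pi,\qquad
\lim_{\varepsilon\to0}\Lambda_{\rm pl}(\varepsilon)=\frac12,\qquad
\lim_{\varepsilon\to0}\Lambda(\varepsilon;e_0)=0 .
\]
\item Let $\mathcal H\le0$, as is the case for free final time. At any thrust level, a candidate arc on which $r\le r_{\max}$ has duration
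\[
\Delta t<\pi\sqrt{r_{\max}^3/\mu}.
\]
The constant $\pi$ cannot be lowered, even for candidate arcs with $\mathcal H=0$ and arbitrarily small $\kappa$.
\end{enumerate}
\end{theorem}

A transfer could contain many short singular arcs. The last theorem bounds their sum.

\begin{theorem}\label{thm:total}
Let $0<e_0\le e_1<1$. There is $C=C(e_0,e_1)$ with the following property. Suppose that an extremal satisfies $e_0\le e\le e_1$ and $\kappa\le\varepsilon$ on an interval $I$ with $\ell(I)\ge1$. Then the part of $I$ covered by singular arcs has total length at most $C\varepsilon^{1/26}\ell(I)$.
\end{theorem}

\subsection{Main Lemmas and Corollaries}
Set $\mu=1$. The scaling $\rr\mapsto\lambda\rr$, $t\mapsto\lambda^{3/2}t$, $a\mapsto\lambda^{-2}a$ preserves \eqref{sing}, $\kappa$, $\ell$, and the vectors
\[
\VV=r^{1/2}\vv,\qquad \ww=r^{3/2}\dot\nn .
\]
Thus $r=1$ may be assumed at any chosen instant. In solutions of \eqref{sing}, $a$ is locally bounded and may have either sign unless stated otherwise.

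The next lemma shows that $z\le1/3$, so that $\sigma\neq0$ and $D\ge4/3$. Define an orthonormal frame $(\nn,\qq_1,\qq_2)$ and components by
\[
\ir=-\gamma\nn+\sigma\qq_1,\quad \qq_2=\nn\times\qq_1,\quad
\ww=x\qq_1+y\qq_2,\quad \VV=N\nn+k\qq_1+j\qq_2 .
\]
Put $V_r=\VV\cdot\ir=(\ln r)'$ and $u=\VV\cdot(\nn+\gamma\ir)/\sigma$. These definitions agree with \eqref{elements}, and they also cover zero angular momentum. One has
\begin{equation}
N=\sigma u-\gamma V_r,\qquad k=\sigma V_r+\gamma u,\qquad \gamma'=\sigma b,\quad\text{where } b=-x-u .
\label{kin}
\end{equation}

\begin{lemma}\label{lem:alg}
Every solution of \eqref{sing} satisfies
\begin{equation}
x^2+y^2=W,\qquad WV_r=2\gamma\sigma(2x+u),
\label{constraints}
\end{equation}
and $\kappa\gamma D=Q$ a.e., with $Q$ as in \eqref{Q0}. Where $W>0$,
\begin{equation}
Q=\frac{(3+5z^2)b^2-2zDxb-(1-14z+9z^2)y^2}{W}-3zW+(1-5z)j^2-6\gamma yj .
\label{Q1}
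\end{equation}
Conversely, data $(\rr,\vv,\nn,\dot\nn)$ with $\|\nn\|=1$, $\nn\cdot\dot\nn=0$, $\gamma\ne0$, and \eqref{constraints} determine a unique local solution of \eqref{sing}, and this solution is analytic.
\end{lemma}
\begin{proof}
As in \cite{robbins,chen}, differentiate $\Phi=\|\nn\|^2/2$ four times:
\begin{gather*}
\dot\Phi=\nn\cdot\dot\nn,\qquad \ddot\Phi=\|\dot\nn\|^2+\nn\cdot G\nn,\qquad
\Phi^{(3)}=4\dot\nn\cdot G\nn+\nn\cdot\dot G\nn,\\
\Phi^{(4)}=4\|G\nn\|^2+4\dot\nn\cdot G\dot\nn+6\dot\nn\cdot\dot G\nn+\nn\cdot\ddot G\nn .
\end{gather*}
Evaluate at $r=1$, where $G=3\ir\ir^{\top}-\mathrm{Id}$. From $\dot\Phi=\ddot\Phi=0$ one gets $\nn\cdot\ww=0$ and $\|\ww\|^2=W$. Put $w_r=\ww\cdot\ir=\sigma x$. Then $\|G\nn\|^2=1+3z$, $\dot\nn\cdot G\dot\nn=3w_r^2-W$, and
\begin{align*}
\tfrac13\Phi^{(3)}&=-4\gamma w_r-2\gamma N+(1-5z)V_r,\\
\tfrac13\dot\nn\cdot\dot G\nn&=w_rN-\gamma\,\ww\cdot\VV+5\gamma w_rV_r,\\
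\tfrac13\nn\cdot\ddot G\nn&=3z-1-\kappa\gamma D+(1-5z)\|\VV\|^2+2N^2+20\gamma V_rN+(35z-5)V_r^2 .
\end{align*}
Insert \eqref{kin}, $\ww\cdot\VV=xk+yj$, and $\|\VV\|^2=V_r^2+u^2+j^2$. The equation $\Phi^{(3)}=0$ becomes the second relation in \eqref{constraints}, and $\Phi^{(4)}=3(Q-\kappa\gamma D)$. Substituting $u=-x-b$, $V_r=2\gamma\sigma(x-b)/W$, and $x^2=W-y^2$ in \eqref{Q0} gives \eqref{Q1}.

For the converse, drop the constraint $\|\nn\|=1$. The quantity $\Phi^{(4)}$ is affine in $a$, with a coefficient that is nonzero near the given data. Hence $\Phi^{(4)}=0$ defines $a$ as an analytic feedback. Along the resulting solution $\Phi\equiv1/2$, because its first three derivatives vanish initially.
\end{proof}

The first integrals in the next lemma are classical \cite{pines,marec}.

\begin{lemma}\label{lem:int}
Along a solution of \eqref{sing}, $H=\nn\cdot\gv-\dot\nn\cdot\vv$ and $\Av=\dot\nn\times\rr+\vv\times\nn$ are constant. On a singular arc $H=\mathcal H$. The functions
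\[
Z=r\gamma,\qquad X=\dot\nn\cdot\rr,\qquad M=\nn\cdot\vv-X,\qquad f=\Av\cdot\nn,\qquad F=\Av\cdot\rr
\]
satisfy
\begin{gather}
\ddot Z+Z/r^3=2H-a,\label{Zeq}\\
\dot X=-H-\gamma/r^2,\qquad \dot M=a+3\gamma/r^2,\label{Meq}\\
\ddot f+f/r^3=-3ZF/r^5,\qquad \ddot F+F/r^3=af .\label{feq}
\end{gather}
Put $\al=r^{1/2}\Av$, $h=r^2H$, $J=j-\gamma y$, and $K=k-\gamma x$. Then
\begin{gather}
\al=-\sigma y\,\nn+J\qq_1-K\qq_2,\qquad h=3\gamma^3-xK-yJ,\label{alh}\\
f=-r^{-1/2}\sigma y,\qquad \dot f=r^{-2}(xJ-yK),\qquad F=r^{1/2}\sigma j,\label{fF}\\
WK=\gamma(4zx-Db),\qquad DV_r=2\sigma K+6\gamma\sigma x .\label{Keq}
\end{gather}
\end{lemma}
\begin{proof}
The constancy of $H$ and $\Av$ and Eqs.~\eqref{Zeq}--\eqref{feq} follow by differentiation. One uses $Z=-\nn\cdot\rr$, $\nn\cdot\dot\nn=0$, $\nn\cdot\gv=\gamma/r^2$, $\rr\cdot G\nn=-2\gamma/r^2$, and $\dot\nn\cdot\vv=\gamma/r^2-H$. Expanding $\al=\ww\times\ir+\VV\times\nn$ and $h=\gamma-\ww\cdot\VV$ in the frame gives \eqref{alh}, and hence \eqref{fF}. Finally, $K=\sigma V_r+\gamma(u-x)$ by \eqref{kin}, and \eqref{Keq} follows from \eqref{constraints}.
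\end{proof}

The following estimate supplies compactness without any bound on the thrust or on the orbital energy.

\begin{lemma}\label{lem:bound}
For each $d>0$ there is $C_d$ such that $\|\VV\|\le C_d$ at every point of a candidate arc whose $\tau$-distance from both ends is at least $d$.
\end{lemma}
\begin{proof}
Let $U=\ir\cdot(\nn\times\al)=\sigma K$. Differentiating $U=r^{-1/2}\rr\cdot(\nn\times\Av)$ gives
\[
U'=\VV\cdot(\nn\times\al)+\ir\cdot(\ww\times\al)-V_rU/2 .
\]
By \eqref{alh}, $\VV-N\nn=\nn\times\al+\gamma\ww$ and $|\al\cdot\nn|\le1$. Since $\|\ww\|\le1$, the first two terms add up to at least $\|\al\|^2-1-2\|\al\|$. Next, $|U|\le\sigma\|\al\|$, $\sigma^2/D\le1/2$, and $\gamma|x|\le\sqrt{zW}\le1/\sqrt{12}$. So \eqref{Keq} gives
\[
V_rU/2=(U^2+3\gamma\sigma xU)/D\le\|\al\|^2/2+\|\al\| .
\]
Therefore
\begin{equation}
U'\ge\tfrac12\|\al\|^2-3\|\al\|-1\ge\tfrac14\|\al\|^2-10\ge\tfrac14U^2-10 .
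\label{riccati}
\end{equation}
If $|U|\ge9$ at some point, then $U'\ge U^2/8$ from that point on, forward if $U>0$ and backward if $U<0$. The arc must then end within $\tau$-distance $8/|U|$.

Take the window of $\tau$-radius $d/2$ about the given point, and scale so that $r=1$ and $t=0$ there. All bounds below depend only on $d$. On the window $|U|\le\max(9,16/d)$. By \eqref{Keq}, $V_r=(\ln r)'$ is bounded, so $r$ is bounded above and away from zero. Integrating \eqref{riccati} bounds $\int\|\al\|^2\dd\tau$, and hence $\|\Av\|$. By \eqref{alh}, $j$, $k$, and $H$ are bounded.

It remains to bound $N$. Since $a\ge0$ and $0\le Z\le r$, Eq.~\eqref{Zeq} shows that $Z-Ht^2$ is concave and bounded on a fixed interval about $t=0$. Its derivative at $t=0$, which is $-N-\sigma x$, is therefore bounded.
\end{proof}

The two families in the next lemma are known from the linearized theory of near-circular transfers \cite{marec}. A proof that covers all Keplerian orbits is included.

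\begin{lemma}\label{lem:coast}
If \eqref{sing} holds on an interval with $a=0$, the orbit is circular. In the frame $(\ir,\mathbf i_\theta,\mathbf i_h)$, with $\varphi=\tau-\tau_0$, either
\[
\text{\rm(I)}\quad \nn=(0,\pm1,0)\qquad\text{or}\qquad
\text{\rm(II)}\quad \nn=\bigl(\tfrac12\cos\varphi,\,-\sin\varphi,\,\pm\tfrac{\sqrt3}{2}\cos\varphi\bigr).
\]
In case {\rm(I)}, $\Av=\mathbf0$ and $H=0$.
\end{lemma}
\begin{proof}
By analyticity, $\|\nn\|=1$ along the whole maximal Keplerian motion. A rectilinear motion has a collision time $t_c$, near which $r\sim C|t-t_c|^{2/3}$. The components of $\nn$ normal to the line solve $\ddot\eta+\eta/r^3=0$. The basic solutions $r$ and $r\int r^{-2}\dd t$ both tend to zero at $t_c$. This contradicts $\sigma^2\ge2/3$.

Any other motion exists for all $t$, with $1/r$ and $\vv$ bounded. Since $|X|\le r^{-1/2}$, the function $M+3X$ is bounded. By \eqref{Meq} its derivative is $-3H$, so $H=0$. The solutions of $\ddot\nn=G\nn$ with $H=0$ form the five-dimensional space \cite{lawden}
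\[
\nn=\Bigl(P,\ P_\theta+\frac{P_\theta+B}{\rho},\ \frac R\rho\Bigr).
\]
Here $B$ is a constant, $P$ and $R$ are linear combinations of $\cos\theta$ and $\sin\theta$, and $P_\theta=\dd P/\dd\theta$. With the constant $B_0=P^2+P_\theta^2$, the condition $\|\nn\|=1$ becomes the trigonometric identity
\[
(B_0-1)\rho^2+2\rho P_\theta(P_\theta+B)+(P_\theta+B)^2+R^2=0 .
\]
If $e\ne0$, the third harmonic forces $P=0$. Then $\rho^2=B^2+R^2$, and the first harmonic gives $e=0$, a contradiction. So $e=0$, and the first harmonic of the identity gives $BP=0$. If $P=0$, then $R=0$ and $B=\pm1$. If $B=0$, then $R^2-3P^2=1-4B_0$, so $R=\pm\sqrt3P$ and $B_0=1/4$. In case (I), $\nn\parallel\vv$ and $\dot\nn\parallel\rr$, so $\Av=\mathbf0$.
\end{proof}

\begin{corollary}\label{cor:limit}
Consider a sequence of candidate arcs containing $\tau\in[-L,L]$, with $r(0)=1$. Suppose that on this interval $\VV$ is uniformly bounded and $\int\kappa\,\dd\tau\to0$. Then, along a subsequence, $(\rr,\vv,\nn,\dot\nn)$ converges uniformly on $[-L,L]$ to a solution of type {\rm(I)} or {\rm(II)} with $\gamma\ge0$.
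\end{corollary}
\begin{proof}
The states stay in a compact set on which $r>0$, and the thrust term tends to zero in $L^1$. Choose a subsequence whose data at $\tau=0$ converge, and apply Gronwall's inequality and Lemma~\ref{lem:coast}.
\end{proof}

A limit of type (I) satisfies $\gamma\ge0$ for all time, so compactness alone gives no bound on the length. The next lemma deals with this case.

\begin{lemma}\label{lem:tangent}
Consider a sequence of candidate arcs containing $\tau\in[-L,L]$. Suppose that on this interval $\VV$ is uniformly bounded, and that $\gamma\to0$ and $\al\to\mathbf0$ uniformly. Then $2L\le\pi$.
\end{lemma}
\begin{proof}
Take $r=1$ and $t=0$ at $\tau=0$. By \eqref{constraints} and \eqref{alh}, $V_r\to0$, $y\to0$, $|x|\to1$, and $H\to0$. Hence $r\to1$ and $t-\tau\to0$ uniformly. Suppose that $2L>\pi$, and fix $\pi/2<L_2<L_1<L$. Only large indices are considered.

Multiply \eqref{Zeq} by $\phi=\cos(\pi t/(2L_1))$ and integrate by parts over $|t|\le L_1$. The boundary terms are nonnegative because $Z\ge0$, so
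\[
2H\int\phi\,\dd t\ \ge\ \int\Bigl[a+\Bigl(\frac1{r^3}-\frac{\pi^2}{4L_1^2}\Bigr)Z\Bigr]\phi\,\dd t .
\]
The coefficient of $Z$ has a positive lower bound. Thus $H>0$, and $a$ and $Z$ are $O(H)$ in $L^1(-L_2,L_2)$. By \eqref{Zeq} the same holds for $\ddot Z$. Consequently $Z$ and $\dot Z$ are $O(H)$ uniformly on $[-L_2,L_2]$. So are $\gamma$ and $b$, and \eqref{Keq} gives $K=O(H^2)$. Equation \eqref{alh} now yields
\[
-yJ=H\,(1+o(1))\qquad\text{on }[-L_2,L_2].
\]

It follows that $y$, and therefore $f$, has no zero on this interval. Also $H=O(\|\Av\|^2)$, so $K=o(\|\Av\|)$. Put $\tilde f=f/\|\Av\|$. By \eqref{alh} and \eqref{fF}, $\tilde f^2+(\dd\tilde f/\dd t)^2\to1$. By \eqref{feq} and $|F|\le r\|\Av\|$, one has $\dd^2\tilde f/\dd t^2+\tilde f\to0$ uniformly. A subsequence of $\tilde f$ therefore converges uniformly to some $\sin(t-t_1)$. This function changes sign on $[-L_2,L_2]$ because $2L_2>\pi$, a contradiction.
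\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
\emph{Part 1.} Suppose that $\gamma=0$ at a point $t=0$ of the open arc, and take $r(0)=1$. Since $Z\ge0$ and $\ddot Z$ is bounded, $\dot Z=O(t)$ and $Z=O(t^2)$. If $H\le0$, Eq.~\eqref{Zeq} gives $\ddot Z<0$ a.e., which is incompatible with $Z\ge 0$. So $H>0$.

By \eqref{constraints}, $V_r=O(t^2)$. Hence $r=1+O(t^3)$, $\sigma=1+O(t^4)$, and $b=O(t)$. The continuous function $Q$ equals $\kappa\gamma D$ a.e., so $Q=O(t^2)$. On the other hand, \eqref{Q1} gives
\begin{equation}
Q=3b^2+j^2-y^2-6\gamma yj+O(t^4).
\label{Qzero}
\end{equation}
At $t=0$ one therefore has $j^2=y^2$, $k=K=0$, $N=u=-x$, and $H=-yj>0$. Thus $j=-y$ there. Write $x_0=x(0)$ and $f_0=f(0)$. Equations \eqref{alh} and \eqref{fF}, with $\dot F=\Av\cdot\vv$, give
\[
F(0)=f_0,\qquad f_0^2=H,\qquad \dot f(0)=x_0f_0,\qquad \dot F(0)=-x_0f_0 .
\]
By \eqref{feq} and \eqref{Zeq}, $\ddot F-\ddot f=f_0a+O(t)=f_0(2H-\ddot Z)+O(t)$. Hence
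\[
F+f=2f_0+O(t^2),\qquad F-f=f_0(-2x_0t+Ht^2-Z)+O(t^3),
\]
and by \eqref{fF},
\[
j^2-y^2=2H(-2x_0t+Ht^2-\gamma)+O(t^3).
\]
Since $Q=O(t^2)$, it follows that $x_0=0$. Then $H=y(0)^2=1$ and $yj=-1+O(t)$. Equation \eqref{Qzero} becomes
\begin{equation}
\kappa\gamma D=3b^2+2t^2+4\gamma+O(t^3)\qquad\text{a.e.}
\label{contra}
\end{equation}
In particular $\gamma>0$ a.e.\ near $t=0$. From $\ddot Z\le2H=2$ one gets $Z\le t^2$. So the right side of \eqref{contra} is at least $6\gamma(1-C|t|)$, which gives $a\ge2-C'|t|$ a.e. By \eqref{Zeq}, $\ddot Z\le C'|t|$, and hence $\gamma=O(|t|^3)$. This contradicts \eqref{contra}, because $\kappa$ is bounded. Thus $\gamma>0$ on the arc, and analyticity follows from Lemma~\ref{lem:alg}.

\emph{Part 2.} By Part 1 and $z\le1/3$, the range $\pi/2<\beta<\pi$ is necessary. In this range, the second relation in \eqref{constraints} is equivalent to the stated formula for $x$. With that formula,
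\[
\Psi=4\rho\sin^22\beta\,(x^2-W).
\]
So the first relation has a real solution $y$ exactly when $\Psi\le0$. Equation \eqref{throttle} is $\kappa\gamma D=Q$. This proves necessity. Conversely, Lemma~\ref{lem:alg} gives a local solution of \eqref{sing} with these data. The inequalities $\gamma>0$ and $0<c<1$ persist for a short time, and Lemma~\ref{lem:primer} applies.

\emph{Part 3.} On a planar arc $y=j=0$, so $x=\pm\sqrt W$, and \eqref{constraints} gives \eqref{planar}. After squaring, $\xi=\cot\beta$ is a nonzero root of
\[
(1+\xi^2)\bigl(V_r+2\sqrt\rho\,\xi-2V_r\xi^2\bigr)^2-16\xi^2(1-2\xi^2).
\]
Each such root determines one direction with $\cos\beta<0$. Every real root satisfies $\xi^2\le1/2$. If $V_r\ne0$, the product of the six roots is $1/4>(1/\sqrt2)^6$. They are not all real, so at most four are. If $V_r=0$, there are at most two nonzero roots.
\end{proof}

\subsection{Proof of Theorem 2.1}
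\begin{proof}
Suppose that there are candidate arcs whose lengths tend to infinity. Let $I_i$ be the $i$th arc with a piece of length $3$ removed at each end. By Lemma~\ref{lem:bound}, $\VV$ is uniformly bounded within $\tau$-distance $2$ of $I_i$. So are $(\ln r)'$ and
\[
E=\|\al\|^4+|h|=r^2\bigl(\|\Av\|^4+|H|\bigr).
\]
After passing to a subsequence, one of two cases holds.

\emph{Case 1: $\inf_{I_i}E\to0$.} Since $E$ is a constant multiple of $r^2$, it tends to zero uniformly on suitable windows of length $4$. There $\al\to\mathbf0$ and $h\to0$, so $\gamma\to0$ by \eqref{alh}. This contradicts Lemma~\ref{lem:tangent}, because $4>\pi$.

\emph{Case 2: $E\ge E_0>0$ on all the $I_i$.} Then $\sup_{I_i}r/\inf_{I_i}r$ is bounded. Scale so that $1\le r\le C$ on $I_i$. The function $M$ is then uniformly bounded, while \eqref{Meq} reads
\[
M'=r^{-1/2}(\kappa+3\gamma).
\]
Hence $\int_{I_i}(\kappa+3\gamma)\,\dd\tau$ is bounded. Both terms are nonnegative and $\ell(I_i)\to\infty$, so there are windows of length one in $I_i$ on which this integral tends to zero. By Corollary~\ref{cor:limit}, a subsequence of the rescaled windows converges to a coasting solution with $\gamma\equiv0$. It must be of type (I), where $E=0$. This contradicts $E\ge E_0$.
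\end{proof}

\subsection{Proof of Theorem 2.2}
\begin{proof}
The three suprema are monotone in $\varepsilon$, so the limits exist.

\emph{Upper bounds.} Take candidate arcs with $\sup\kappa\to0$ and lengths at least $2L_0>0$. Center them at $\tau=0$ and let $0<L<L_0$. By Lemma~\ref{lem:bound} and Corollary~\ref{cor:limit}, a subsequence converges on $[-L,L]$ to a solution of type (I) or (II). The limit orbit is circular, which is impossible if $e\ge e_0$. This proves the third limit.

For type (II), $\gamma=-\frac12\cos\varphi\ge0$ forces $2L\le\pi$. For type (I), Lemma~\ref{lem:tangent} gives the same bound. Hence $\lim\Lambda(\varepsilon)\le\pi$.

If the arcs are planar, the limit is of type (I). Thus $\gamma\to0$ and $r\to1$, while $y=j=0$ and $x^2=W$. By Theorem~\ref{thm:point}, $\gamma>0$. The inequality $Q\ge0$ reads
\[
(3+5z^2)b^2-2zDxb\ge3zW^2,
\]
so $|b|\ge(1-o(1))\gamma$. Whenever $y=0$ and $W>0$, Eqs.~\eqref{alh} and \eqref{Keq} give
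\begin{equation}
h=\gamma\,(Dxb/W-z).
\label{hplanar}
\end{equation}
Therefore $|H|=3\gamma|b|(1+o(1))>0$, uniformly on $[-L,L]$. It follows that
\[
|z'|=2\gamma\sigma|b|=\tfrac23|H|(1+o(1)),\qquad 0<z\le\tfrac13|H|(1+o(1)).
\]
The continuous function $z'$ has constant sign, and integration gives $2L\le1/2$. Hence $\lim\Lambda_{\rm pl}(\varepsilon)\le1/2$.

\emph{Lower bounds.} Fix either $\lambda>1$ and $\eta=0$, or $\lambda=0$ and $\eta=1$. For small $\delta>0$, prescribe at $t=0$
\[
r=1,\quad \gamma=\delta,\quad x=-\sqrt W,\quad y=0,\quad j=\sqrt3\,\lambda\delta,\quad b=\eta\delta+zx/D .
\]
Define $u=-x-b$, and define $V_r$ by \eqref{constraints}. Lemma~\ref{lem:alg} gives a solution of \eqref{sing}, which is planar if $\lambda=0$. By \eqref{hplanar}, $H=O(\delta^2)$, and $H=0$ when $\eta=0$. By \eqref{alh} and \eqref{Keq}, $\|\Av\|^2=3\lambda^2\delta^2+O(\delta^4)$. Put
\[
\zeta=Z/\delta,\qquad \Gamma(t)=\bigl(1+2\eta t-\lambda^2\sin^2t\bigr)^{1/2}.
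\]
Let $I_0$ be a compact interval that contains $0$ and on which the radicand is positive. The claim is that the solution exists on $I_0$ and that $\zeta=\Gamma+O(\delta)$ in $C^1(I_0)$.

Initially $\zeta=1$ and $\dot\zeta=\eta+O(\delta)$. Consider the maximal subinterval of $I_0$ about $0$ on which the solution exists, $1/2\le r\le2$, and both $|\gamma/\delta-\Gamma|$ and $|b/\delta-\dot\Gamma|$ are at most $\frac12\min_{I_0}\Gamma$. There \eqref{constraints} gives $V_r=O(\delta)$, so $r=1+O(\delta)$. Moreover $y,j=O(\delta)$, $K=O(\delta^2)$, $\gamma/\delta=\zeta+O(\delta)$, and $b/\delta=\dot\zeta+O(\delta)$.

By \eqref{feq}, $\ddot f+f=O(\delta^2)$, with $f(0)=0$ and $\dot f(0)=-\sqrt3\lambda\delta+O(\delta^3)$. Using \eqref{fF} and then \eqref{alh},
\[
y^2=3\lambda^2\delta^2\sin^2t+O(\delta^3),\qquad j^2=3\lambda^2\delta^2\cos^2t+O(\delta^3).
\]
Equation \eqref{Q1} gives $Q=3b^2-3z+j^2-y^2+O(\delta^3)$, and so
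\[
\frac a\delta=\frac{\dot\zeta^2-\zeta^2+\lambda^2\cos2t}{\zeta}+O(\delta).
\]
Inserting this in \eqref{Zeq} yields
\[
\frac{\dd^2}{\dd t^2}\zeta^2=-2\lambda^2\cos2t+O(\delta)=\frac{\dd^2}{\dd t^2}\Gamma^2+O(\delta).
\]
Thus $\zeta=\Gamma+O(\delta)$ in $C^1$ on the subinterval. For small $\delta$ its defining inequalities are strict, and the state stays in a compact set on which $\gamma>0$. The subinterval is therefore all of $I_0$, which proves the claim. In particular, uniformly on $I_0$,
\[
\frac a\delta\longrightarrow
\begin{cases}
(\lambda^2-1)\,\Gamma^{-3}&\text{if }\lambda>1,\ \eta=0,\\
\Gamma^{-3}-\Gamma&\text{if }\lambda=0,\ \eta=1 .
\end{cases}
\]
The first limit is positive for $|t|<\arcsin(1/\lambda)$, and the second for $-1/2<t<0$. On any compact subinterval of these ranges, and for small $\delta$, one has $a>0$, $\gamma>0$, $\kappa=O(\delta)$, and $r=1+O(\delta)$. By Lemma~\ref{lem:primer} these solutions are candidate arcs for any $T_{\max}>\max(ma)$. Letting $\delta\to0$, exhausting the ranges, and letting $\lambda\downarrow1$ in the first case gives $\Lambda(\varepsilon)\ge\pi$ and $\Lambda_{\rm pl}(\varepsilon)\ge1/2$ for every $\varepsilon>0$.
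\end{proof}

\subsection{Proof of Theorem 2.3}
\begin{proof}
Scale so that $r_{\max}=1$, and suppose that the arc contains the time interval $(0,\pi)$. Since $0\le Z\le Z/r^3$, Eq.~\eqref{Zeq} gives
\[
0\le Z(0)+Z(\pi)=\int_0^\pi(\ddot Z+Z)\sin t\,\dd t\le\int_0^\pi(2H-a)\sin t\,\dd t<0,
\]
a contradiction. The arcs constructed above with $\eta=0$ have $H=0$, $r\to1$, $\kappa\to0$, and durations arbitrarily close to $\pi$. So the constant is sharp.
\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
All constants depend only on $e_0$ and $e_1$, and $\varepsilon$ may be assumed small. Cover $I$ by at most $2\ell(I)$ subintervals of length one. Consider one that meets a singular arc, at $t=0$ say. Normalize so that $r(0)=1$ and $\|\pp_v(0)\|=1$. By \eqref{constraints}, the data at $t=0$ lie in the compact set
\[
\mathcal K=\{r=1,\ e_0\le e\le e_1,\ \|\pp_v\|=1,\ \|\dot\pp_v\|\le1\}.
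\]
On the subinterval $t$, $r$, and $1/r$ are bounded. Let $(\bar\rr,\bar\pp)$ be the Keplerian motion and the solution of $\ddot{\bar\pp}=G(\bar\rr)\bar\pp$ with the same data. Gronwall's inequality gives $\pp_v\cdot\dot\pp_v=\bar\pp\cdot\dot{\bar\pp}+O(\varepsilon)$. By Lemma~\ref{lem:primer}, all singular arcs in the subinterval lie in the set $\{|\bar\pp\cdot\dot{\bar\pp}|\le C\varepsilon\}$.

Let $\psi$ be the increment of eccentric anomaly along $\bar\rr$. Then $\bar\rr$ and $\bar r$ are trigonometric polynomials of degree one in $\psi$. The time $t$ is such a polynomial plus a multiple of $\psi$, and $\partial_\psi t$ is a constant multiple of $\bar r$. The vector $\bar\pp$ solves the variational equation of the Kepler problem. Hence
\[
\bar\pp=\delta\bar\rr-\frac{\partial_\psi\bar\rr}{\partial_\psi t}\,\delta t,
\]
where $\delta$ denotes a variation of the orbit at fixed $\psi$. The components of $\bar r\bar\pp$ thus lie in the span of the functions $\psi^q\exp(\mathrm i\nu\psi)$ with $q\in\{0,1\}$ and integer $|\nu|\le2-q$. Consequently
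\[
Y=\bar r^3\,\partial_\psi\|\bar\pp\|^2=\bar r\,\partial_\psi\|\bar r\bar\pp\|^2-2\|\bar r\bar\pp\|^2\,\partial_\psi\bar r
\]
lies in their span with $q\in\{0,1,2\}$ and $|\nu|\le5-q$. This is the solution space of a linear differential equation with constant coefficients and order $11+9+7=27$.

By Lemma~\ref{lem:coast}, $Y\not\equiv0$ for every datum in $\mathcal K$. By compactness, $\max_{0\le q\le26}|\partial_\psi^qY|\ge c_0>0$ on the bounded range of $\psi$ in question, and the derivatives up to order $27$ are bounded. The range therefore splits into a bounded number of intervals, on each of which $|\partial_\psi^qY|\ge c_0/2$ for a single $q\le26$. If $q=0$, the set $\{|Y|\le C\varepsilon\}$ misses that interval. Otherwise apply the sublevel estimate \cite{carbery}: if $|\partial_\psi^qY|\ge c_1>0$ on an interval, then $\{|Y|\le s\}$ has measure at most $C_q(s/c_1)^{1/q}$ there. The total measure is $O(\varepsilon^{1/26})$. Since $\dd\tau/\dd\psi$ is bounded, summing over the subintervals proves the theorem.
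\end{proof}

\subsection{Summary of the Theoretical Results}
\begin{enumerate}
\item Conditions \eqref{Psi} and \eqref{throttle}, with $\pi/2<\beta<\pi$, decide without costates whether a spatial candidate arc passes through a state of nonzero angular momentum. In the plane they leave at most four directions, compared with the six to ten roots counted in \cite{morelli}.
\item The length of candidate arcs is universally bounded. The best low-thrust constants are $\pi$ in space and $1/2$ in the plane. Arcs of non-negligible length survive in this limit only near circular orbits.
\item For eccentricities in a compact subset of $(0,1)$, the singular fraction of any extremal of length at least one is $O(\varepsilon^{1/26})$.
\end{enumerate}

\section{Value of the Singular Control}
\label{sec:value}
The numerical survey in \cite{morelli} finds an intermediate planar throttle in under $10\%$ of the cases typical of the inner Solar System, with eccentricities up to $1/2$. In space, Theorem~\ref{thm:point} shows that none of these states can be excluded.

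\begin{corollary}\label{cor:every}
Take any state with $e\le1/2$, and any $\kappa_0\in(0,2]$ with $\kappa_0<T_{\max}r^2/(\mu m)$. A candidate arc passes through this state with thrust ratio $\kappa_0$.
\end{corollary}
\begin{proof}
Here $1/2\le\rho\le3/2$ and
\[
V_r^2=\frac{e^2-(\rho-1)^2}{\rho}\le2-\rho-\frac{3}{4\rho}\le2-\sqrt3<\frac13 .
\]
Choose $\chi=\pi/2$, $\gamma=\sqrt z$ with $1/6\le z\le1/3$, and $y\ge0$. Then $x^2=W^2V_r^2/(16z\sigma^2)\le3W/40$, so $\Psi\le0$. Equation \eqref{Q0} becomes
\[
Q=\frac{\sigma^2WV_r^2}{4z}+11z-1+(1-5z)\rho-6\gamma y\sqrt\rho .
\]
At $z=1/6$ this is at most $25/24+\rho/6-\sqrt{111\rho/40}$. The bound is convex in $\rho$ and negative at $\rho=1/2$ and $\rho=3/2$, so $Q<0$. At $z=1/3$ one has $Q=(8-2\rho)/3\ge5/3$, so $Q/(\gamma D)\ge5\sqrt3/4>2$. By continuity, $Q/(\gamma D)=\kappa_0$ for some intermediate $z$, and Theorem~\ref{thm:point} applies.
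\end{proof}

\section{Conclusions}
\label{sec:concl}
In three dimensions, a pointwise test does not explain why singular arcs are seldom seen: candidate arcs pass through every state with $e\le1/2$, however weak the engine. What limits them is their duration. Every singular arc of an optimal two-body transfer has universally bounded length. In the low-thrust limit it spans at most half a revolution in space and half a radian in the plane, and its length tends to zero away from circular orbits.

The upper bounds hold for all optimal transfers under the stated hypotheses. Their sharpness is proved within the class of candidate arcs; the long arcs constructed here are not claimed to be minimizers. The constant $\Lambda(\infty)\ge\pi$ comes from a compactness argument, and whether it equals $\pi$ remains open. The exponent $1/26$ is not claimed to be the best possible.

\end{document}
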